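\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[top=3cm, bottom=3cm, left=2.5cm, right=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cW}{\mathcal W}
\newcommand{\bF}{\mathbf F}
\newcommand{\bA}{\mathbf A}

\title{Large-scale Signed Determinant Computation\\ through Checkerboard Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast log-determinant estimators treat a general non-singular matrix $C$ by passing to $C^*C$, which erases the sign or complex phase of the determinant. The phase is a global quantity even when $C$ is orthogonal, and computing it has required elimination on the whole matrix. Nested dissection takes $n^{\omega/2}$ operations on planar graphs and $n^{2\omega/3}$ on three-dimensional meshes, where $\omega$ is the matrix multiplication exponent. We give a randomized algorithm that computes the determinant itself, phase included, to relative error $\varepsilon$ in $n\cdot\mathrm{poly}(\kappa,\log(n/\varepsilon))$ operations for every matrix of condition number $\kappa$ on such a graph. No symmetry, definiteness or diagonal dominance is assumed. In general the method removes two dimensions from the elimination problem. On four-dimensional lattices it lowers the exponent from $3\omega/4$ to $(2+\omega)/4<1.1$. It rests on an approximate factorization of the polar factor of $C$ into four block-diagonal matrices and five permutations.
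\end{abstract}

\section{Introduction}

Han, Malioutov and Shin \cite{hms} showed that Chebyshev expansions and stochastic trace estimation approximate log-determinants of well-conditioned sparse matrices in linear time. Motivated by planar Markov random fields, they also treated a general non-singular $n\times n$ matrix $C$, for which they estimate $\log|\det C|=\frac12\tr\log (C^*C)$ with additive error $\varepsilon n$. This leaves the question of whether $\det C$ itself can be computed about as quickly. The missing phase matters whenever determinants are added or used as weights, as with fermion determinants in lattice field theory \cite{deforcrand}.

More accurate trace estimation does not recover the phase. Let $C_1$ be the permutation matrix of a cycle of length $2m$, and $C_2$ that of two cycles of length $m$. Both are orthogonal and planar. Every polynomial in $C$ and $C^*$ of degree less than $m$ has the same trace for $C=C_1$ as for $C=C_2$. Yet $\det C_1=-1$ and $\det C_2=1$. The known way to obtain the phase of a general matrix is to compute its determinant exactly, which gains nothing from a small condition number. On a $d$-dimensional grid, nested dissection does this in about $n^{\omega(d-1)/d}$ operations.

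\vspace{0.1in}
\noindent{\bf Contribution.}
We show that for a well-conditioned matrix, elimination is needed only inside thin windows. Suppose that the indices have two integer coordinates, each changing by at most one across a non-zero entry. A window is a set on which both coordinates vary by only $\Ot(\kappa)$. We approximate $\det C$ at the cost of elimination within the windows, times $\Ot(\kappa^\omega)$ (Theorem \ref{thm:general}). For $\kappa$ polylogarithmic in $n$ and inverse-polynomial relative error, the operation counts are as follows, up to logarithmic factors.

\begin{center}
\begin{tabular}{lcc}
\hline
sparsity pattern & nested dissection & this paper\\
\hline
planar graph & $n^{\omega/2}$ & $n$\\
three-dimensional mesh & $n^{2\omega/3}$ & $n$\\
four-dimensional lattice & $n^{3\omega/4}$ & $n^{(2+\omega)/4}$\\
$d$-dimensional lattice, $d\ge4$ & $n^{(d-1)\omega/d}$ & $n^{(2+(d-3)\omega)/d}$\\
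\hline
\end{tabular}
\end{center}

\noindent The entries of $C$ are arbitrary complex numbers, and its eigenvalues may surround the origin. The nearly linear bounds do not need fast matrix multiplication.

The algorithm connects the standard basis to the columns of the polar factor of $C$ through three intermediate bases. Up to reordering, each change of basis is block diagonal, with every block inside one window. The phase is therefore a product of window determinants, with exponents $\pm1$ arranged as on a checkerboard, times the signs of five explicit permutations. These permutations carry the global information that traces miss.

We count exact arithmetic operations and do not analyze rounding errors. The dependence on $\kappa$ is polynomial and has not been optimized. We obtain no speed-up for arbitrary sparsity patterns such as expanders.

\vspace{0.1in}
\noindent{\bf Related work.}
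The guarantees of \cite{hms} for positive definite matrices have since been sharpened, e.g., in \cite{ck}. That $|\det C|$ can be approximated by local computations is well understood \cite{reusken,br}, and we claim no novelty for that step. Series expansions also give the phase under additional assumptions, such as domination by the block diagonal part \cite{il}. Boix-Adser\`a, Eldar and Mehraban \cite{bem} approximate the signed determinant by shallow circuits when the matrix is well conditioned and Hermitian or Hurwitz stable. For general matrices accessed through matrix-vector products, the sign requires $\Omega(n)$ queries, even quantumly \cite{childs}.

Without spectral assumptions beyond a bound on $\kappa$, the fastest methods we know of are nested dissection \cite{george,lrt,ay} and Wiedemann's quadratic-time method \cite{wiedemann}. Curticapean and Wang \cite{cw} recently showed that the exponent $\omega/2$ is optimal, in algebraic models, for exactly counting weighted planar perfect matchings. Our algorithm is approximate and uses conditioning, so such lower bounds do not apply to it.

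Several of our ideas have antecedents. The one-dimensional decomposition of a banded unitary into block-diagonal factors and a shift is known \cite{kitaev,strang,gnvw}. Freedman and Hastings \cite{fh} prove a two-dimensional structure theorem of this kind for quantum cellular automata. Splitting a projector by a compressed position operator goes back to Kivelson \cite{kivelson}, and assembling a phase from local spectral cuts resembles the holonomy formulas of \cite{gr}. These results do not provide fast algorithms when each block is itself a large matrix. For that we combine Baker's layering \cite{baker}, Newman's rational approximation \cite{newman}, volume sampling \cite{ab}, linearization of formulas \cite{valiant}, and elimination and determinantal sampling along separators \cite{flpsw,wilson,poulson}.

\vspace{0.1in}
\noindent{\bf Organization.}
Section \ref{sec:back} collects the background. Section \ref{sec:scheme} states the algorithms and their guarantees, and Section \ref{sec:proof} proves the main theorem. The corollaries are proved in the appendix.

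\section{Background}\label{sec:back}

Arithmetic, comparisons, elementary functions and drawing a uniform random number have unit cost. We fix any $\omega>2$ such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. One may take $\omega=2.372$ \cite{alman}. We write $\|\cdot\|$ for the operator norm, and ``projector'' always means orthogonal projector. The notation $\Ot$ hides powers of $\log(n\kappa/(\varepsilon\zeta))$, where $\zeta$ is the failure probability.

\subsection{Chebyshev and Rational Approximation}

If $f$ is analytic and bounded by $M$ inside the Bernstein ellipse of parameter $\rho$, its Chebyshev interpolant of degree $m$ has error at most $4M\rho^{-m}/(\rho-1)$ \cite[Theorem 8.2]{trefethen}. For $\kappa\ge2$, the ellipse through $\kappa^{-2}/2$ with foci $\kappa^{-2}$ and $1$ has $\rho=1+\Theta(1/\kappa)$. Interpolating $t^{-1/2}$ and $\log t$ thus gives real polynomials $p,h$ of degree $O(\kappa\log(\kappa/\delta))$ with
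\begin{equation}\label{eq:cheb}
p(t)>0,\qquad |t\,p(t)^2-1|\le\delta,\qquad |h(t)-\log t|\le\delta\qquad\text{for }t\in[\kappa^{-2},1].
\end{equation}

We also need one discontinuous function. For $\theta\in[\frac13,\frac23]$ and $q\ge3$, let
\[
g(t)=\Big(t-\tfrac12+\tfrac12\sgn(t-\theta)\Big)^{-1},\qquad
\Omega=\{t\in[0,\tfrac43]:|t-\theta|\ge1/q\}.
\]
On $\Omega$, the function $g$ is bounded by $3$, is $9q$-Lipschitz, and satisfies
\begin{equation}\label{eq:step}
t+(t-t^2)g(t)=\mathbf 1[t>\theta].
\end{equation}
Following Newman \cite{newman}, for small $\delta$ put
\[
\nu(u)=\prod_{i=0}^{\lceil\log_2q\rceil}(u+2^{-i})^{\lceil\log_3(1/\delta)\rceil},\qquad
r(u)=\frac{\nu(u)-\nu(-u)}{\nu(u)+\nu(-u)}.
\]
For $1/q\le u\le1$, every ratio $|2^{-i}-u|/(2^{-i}+u)$ is at most $1$, and one of them is at most $1/3$. Hence $|\nu(-u)/\nu(u)|\le\delta$. Since $r$ is odd, the rational function
\[
\tilde g(t)=\Big(t-\tfrac12+\tfrac12r(t-\theta)\Big)^{-1}
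\]
is defined on $\Omega$ and satisfies $|\tilde g-g|=O(\delta)$ there.

\subsection{Layerings and Windows}

The graph of $C\in\mathbb C^{n\times n}$ joins $i$ and $i'$ when $C_{ii'}$ or $C_{i'i}$ is non-zero. A \emph{layering} is a map from the indices to $\{0,\dots,n\}$ that changes by at most one along each edge. We assume that two layerings $x,y$ are given. An \emph{$s$-window} is a non-empty set
\[
\{i:\ as\le x(i)<(a+2)s,\ \ bs\le y(i)<(b+2)s\},\qquad a,b\in\mathbb Z.
\]
Each index lies in four $s$-windows.

A \emph{tree decomposition} of a graph assigns a bag $B_v$ of vertices to each node $v$ of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a non-empty subtree. We require the tree to have maximum degree at most three, and call $\sum_v(1+|B_v|)^\omega$ its \emph{cost}. Our algorithms take as input a tree decomposition of the subgraph induced on each $s$-window, for one value of $s$. We write $\cW(s)$ for their total cost. In our applications these decompositions are easy to construct.

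An \emph{expression} is a formula built from $C$, $C^*$ and diagonal matrices by sums, products and inverses of non-singular matrices. Its \emph{length} is its number of symbols. For example, by Horner's rule $Cp(C^*C)$ is an expression of length $O(\deg p)$.

\section{Determinant Approximation Scheme}\label{sec:scheme}

We first treat nearly unitary matrices, where the whole difficulty lies in the phase. The general case reduces to this one.

\subsection{Algorithm for Nearly Unitary Matrices}\label{sec:unitary}

Given $\varepsilon,\zeta\in(0,1)$, set
\begin{equation}\label{eq:param}
q=c_0n^3/\zeta,\qquad \delta=\varepsilon q^{-c_1}.
\end{equation}
Here and below $c_0,c_1,c_2$ are sufficiently large absolute constants. Let $U$ be a polynomial in $C$ and $C^*$ of degree at most $\ell\ge1$, given by an inverse-free expression of length $O(\ell)$, such that $\|U^*U-I\|\le\delta$.

Let $X_a$ and $Y_b$ be the diagonal projectors onto $\{i:x(i)<a\ell\}$ and $\{i:y(i)<b\ell\}$. For integers $j,k$, define the \emph{cell} $J_{jk}$ and the \emph{box} $D_{jk}$ by
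\[
J_{jk}=(X_{j+1}-X_{j-1})(Y_{4k+4}-Y_{4k-4}),\qquad
D_{jk}=(X_{j+2}-X_{j-2})(Y_{4k+6}-Y_{4k-6}).
\]
We identify a diagonal projector with its index set. The cells with $k$ odd and $j$ of a fixed parity partition the indices.

The following matrices are never formed explicitly. First we interleave half-spaces in the $x$-direction with their images under $U$:
\[
Q_j=\begin{cases}X_j&j\text{ even},\\ UX_jU^*&j\text{ odd},\end{cases}
\qquad R_j=Q_{j+1}-Q_j,\qquad
V_j=\begin{cases}U&j\text{ even},\\ I&j\text{ odd}.\end{cases}
\]
Next we cut $R_j$ in the $y$-direction. For odd $k$, with $T=R_jY_{4k}R_j$ and $D=D_{jk}$, put
\begin{equation}\label{eq:Pi}
\Pi_{jk}=T+(T-T^2)\,D\,\tilde g(DTD)\,D .
\end{equation}
Finally we interleave in the $y$-direction:
\begin{gather*}
G_{jk}=\begin{cases}V_j(X_{j+1}-X_{j-1})Y_{4k}V_j^*&k\text{ even},\\ \Pi_{j-1,k}+\Pi_{jk}&k\text{ odd},\end{cases}\\[2pt]
K_{jk}=G_{j,k+1}-G_{jk},\qquad M_{jk}=\Pi_{j,k+1}-\Pi_{j,k-1}\quad(k\text{ even}).
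\end{gather*}
Directly from the definitions,
\begin{equation}\label{eq:regroup}
K_{j,k-1}+K_{jk}=\begin{cases}V_jJ_{jk}V_j^*&k\text{ odd},\\ M_{j-1,k}+M_{jk}&k\text{ even}.\end{cases}
\end{equation}
We will show that $K_{jk}$ and $M_{jk}$ are close to projectors supported in $D_{jk}$. Thus \eqref{eq:regroup} describes one subspace in two ways, and the algorithm compares the two resulting bases.

Bases are chosen by sampling columns. For a matrix $P$ supported in a box, {\sc Select}$(P)$ draws a subset $S$ of the box with probability proportional to $\det L_{SS}$, where $L=4qP^*P$. It returns the columns of $P$ indexed by $S$. The determinant of an empty matrix is $1$.

\begin{algorithm}[tbh]
\caption{Determinant approximation for nearly unitary matrices}\label{alg:unitary}
\begin{algorithmic}
\STATE {\bf Input:} $U$, $\ell$, $\varepsilon$, $\zeta$, layerings $x,y$, and tree decompositions of the $c_2\ell$-windows
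\STATE Draw $\theta$ uniformly from $[\frac13,\frac23]$
\FOR{each non-empty box $D=D_{jk}$}
\STATE $\hat K_{jk}\leftarrow$ {\sc Select}$(DK_{jk}D)$ and, if $k$ is even, $\hat M_{jk}\leftarrow$ {\sc Select}$(DM_{jk}D)$
\ENDFOR
\STATE For empty boxes, $\hat K_{jk}$ and $\hat M_{jk}$ have no columns
\FOR{each $(j,k)$ for which $F_{jk}$ or $F'_{jk}$ below has a column}
\STATE $F_{jk}\leftarrow[\hat K_{j,k-1},\ \hat K_{jk}]$
\STATE $F'_{jk}\leftarrow$ the columns of $V_j$ indexed by $J_{jk}$ if $k$ is odd, and $[\hat M_{j-1,k},\ \hat M_{jk}]$ if $k$ is even
\STATE $a_{jk}\leftarrow\det(F_{jk}^*F'_{jk})/\det(F_{jk}^*F_{jk})$
\ENDFOR
\STATE $\sigma\leftarrow$ the product of the signs of the five permutations in \eqref{eq:perms}
\STATE {\bf Output:} $\Delta\leftarrow\sigma\prod_{j+k\text{ odd}}a_{jk}\Big/\prod_{j+k\text{ even}}a_{jk}$
\end{algorithmic}
\end{algorithm}

It remains to specify the permutations. Divide the pairs $(j,k)$ into four parity classes $\mathrm{oo},\mathrm{oe},\mathrm{ee},\mathrm{eo}$, where for example $\mathrm{oe}$ means $j$ odd and $k$ even. For a class $c$, let $\bF_c$ and $\bF'_c$ list the matrices $F_{jk}$ and $F'_{jk}$ of that class side by side, in lexicographic order. The same columns then appear in different orders:
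\begin{equation}\label{eq:perms}
\bF'_{\rm oo}=IP_1,\quad \bF_{\rm oe}=\bF_{\rm oo}P_2,\quad \bF'_{\rm ee}=\bF'_{\rm oe}P_3,\quad
\bF_{\rm eo}=\bF_{\rm ee}P_4,\quad U=\bF'_{\rm eo}P_5 .
\end{equation}
The permutation matrices $P_1,\dots,P_5$ are read off from the column labels. The algorithm reports failure if it meets a non-square or singular matrix where a non-singular one is needed.

\begin{theorem}\label{thm:unitary}
For $U$ as above, the output of Algorithm \ref{alg:unitary} satisfies
\[
\Pr\big[\,|\Delta-\det U|\le\varepsilon|\det U|\,\big]\ge1-\zeta .
\]
The algorithm can be implemented in $O\big((\ell\log^2(1/\delta))^\omega\,\cW(c_2\ell)\big)$ operations.
\end{theorem}

The proof is given in Section \ref{sec:proof}.

\subsection{Algorithm for General Non-Singular Matrices}

For a general matrix we apply Algorithm \ref{alg:unitary} to a Chebyshev approximation of the polar factor, and compute the modulus separately.

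\begin{algorithm}[tbh]
\caption{Determinant approximation for general non-singular matrices}\label{alg:general}
\begin{algorithmic}
\STATE {\bf Input:} $C$ with singular values in $[\sigma_{\min},\sigma_{\max}]$, $\varepsilon$, $\zeta$, layerings and window decompositions
\STATE $\kappa\leftarrow\max(2,\sigma_{\max}/\sigma_{\min})$ and $C\leftarrow C/\sigma_{\max}$
\STATE Define $\delta$ by \eqref{eq:param} with $\varepsilon/10$ in place of $\varepsilon$, and take $p,h$ from \eqref{eq:cheb}
\STATE $\ell\leftarrow2\max(\deg p,\deg h)+1$ and $\eta\leftarrow\delta/(1+2\log\kappa)^2$
\STATE $\Delta\leftarrow$ output of Algorithm \ref{alg:unitary} for $U=Cp(C^*C)$, $\ell$, $\varepsilon/10$, $\zeta$
\STATE $\Gamma\leftarrow n\log\sigma_{\max}+\frac1{2\eta}\sum_{j,k\text{ odd}}\log\det\big(I+\eta J_{jk}h(C^*C)J_{jk}\big)$
\STATE {\bf Output:} the log-modulus $\Gamma$ and the phase $\phi=\Delta/|\Delta|$
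\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
Let $C\in\mathbb C^{n\times n}$ have singular values in $[\sigma_{\min},\sigma_{\max}]$ with $\sigma_{\min}>0$, and let $\varepsilon,\zeta\in(0,1)$. Put $\kappa=\max(2,\sigma_{\max}/\sigma_{\min})$ and $\Lambda=\log(n\kappa/(\varepsilon\zeta))$. The output of Algorithm \ref{alg:general} satisfies
\[
\Pr\big[\,|\phi e^\Gamma-\det C|\le\varepsilon|\det C|\,\big]\ge1-\zeta .
\]
The algorithm uses $O\big((\kappa\Lambda^3)^\omega\,\cW(s)\big)$ operations, where $s=c_2\ell=O(\kappa\Lambda)$. If $C$ is real, then on the same event $\phi$ is exactly the sign of $\det C$.
\end{theorem}

\begin{proof}
We may assume $\sigma_{\max}=1$. By \eqref{eq:cheb}, $\|U^*U-I\|\le\delta$ and $p(C^*C)$ is positive definite. Hence $\det U$ and $\det C$ have the same phase. By Theorem \ref{thm:unitary}, $\phi$ is within $\varepsilon/5$ of this phase with probability at least $1-\zeta$. For real $C$ every computed number is real, so $\phi=\pm1$.

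Each eigenvalue $\lambda$ of $J_{jk}h(C^*C)J_{jk}$ has $|\lambda|\le1+2\log\kappa$. Therefore $|\eta^{-1}\log(1+\eta\lambda)-\lambda|\le\eta\lambda^2\le\delta$. The cells in the sum partition the indices, so $|2\Gamma-\tr h(C^*C)|\le n\delta$. With \eqref{eq:cheb} this gives $|\Gamma-\log|\det C||\le n\delta\le\varepsilon/10$. The two errors combine to a relative error below $\varepsilon$.

Each term of $\Gamma$ needs the determinant of an expression of length $O(\ell)$ in one window, and each window serves $O(1)$ cells. Lemma \ref{lem:cost} below and Theorem \ref{thm:unitary} give the operation count.
\end{proof}

\subsection{Application to Planar Graphs and Meshes}

We say that $C$ \emph{lives on} a graph $H$ if each vertex of $H$ carries at least one and at most $O(1)$ indices, and non-zero entries join only indices at equal or adjacent vertices. For example, the Kac--Ward matrix of an Ising model lives on the graph of the model when the degrees are bounded, whatever the signs or phases of the couplings.

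\begin{corollary}\label{cor:planar}
If $C$ lives on a given planar graph, the guarantee of Theorem \ref{thm:general} is achieved in $\Ot(n\kappa^{2\omega})$ operations. No bound on the degrees is needed.
\end{corollary}

A \emph{$d$-dimensional mesh} is a given finite subset of $\mathbb Z^d$ in which points at distance at most some constant are adjacent. A \emph{lattice} is the mesh $\{1,\dots,N\}^d$, with open or periodic boundary. The Wilson--Dirac operator, with any gauge field and chemical potential, lives on a lattice.

\begin{corollary}\label{cor:mesh}
The guarantee of Theorem \ref{thm:general} is achieved in
\begin{itemize}
\item $\Ot(n\kappa^{3\omega})$ operations if $C$ lives on a three-dimensional mesh;
\item $\Ot\big(n^{(2+(d-3)\omega)/d}\kappa^{3\omega}\big)$ operations if $C$ lives on a lattice of fixed dimension $d\ge4$.
\end{itemize}
\end{corollary}

\section{Proof of Theorem \ref{thm:unitary}}\label{sec:proof}

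Write $A\approx B$ if $\|A-B\|\le q^c\delta$ for an absolute constant $c$. The constant may change between occurrences but never depends on $c_1$. The relation is preserved by a bounded number of additions, and of multiplications by matrices of norm $q^{O(1)}$. We choose $c_1$ last, so every such error is smaller than $\varepsilon$ times any fixed inverse power of $q$ that the argument needs. Since $q\ge n$, the same relation results if we use the Frobenius norm.

In this section coordinates are measured in units of $\ell$. A matrix has \emph{range} $r$ if its non-zero entries join indices whose coordinates differ by at most $r$. Thus $U$ has range $1$ and $R_j$ has range $2$. Also $U^*U\approx UU^*\approx I$.

\subsection{Cutting Projectors}

A \emph{near-projector} is a matrix $P$ with $P\approx P^\circ$ for some projector $P^\circ$. Its rank is defined to be that of $P^\circ$, which is the integer nearest to $\tr P$. A matrix of norm $O(1)$ with $P\approx P^*\approx P^2$ is a near-projector, as one sees by rounding the eigenvalues of its Hermitian part. For near-projectors we write $P\preceq P'$ if $P'P\approx P$. We use two elementary facts.
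\begin{itemize}
\item If $P\preceq P'$, then $P'-P$ is a near-projector. This follows by expanding $(P'-P)^2$.
\item The sum $P+P'$ is a near-projector if and only if $PP'\approx0$. For the forward direction we have $PP'+P'P\approx0$. Multiplying this by $P$ on the left and, separately, on the right gives $PP'\approx-PP'P\approx P'P$.
\end{itemize}

\begin{lemma}\label{lem:slab}
The matrices $R_j$ and $S_j:=R_{j-1}+R_j=V_j(X_{j+1}-X_{j-1})V_j^*$ are near-projectors. Moreover $R_{j-1}R_j\approx0$, $R_j\preceq X_{j+2}-X_{j-1}$ and $S_j\preceq X_{j+2}-X_{j-2}$.
\end{lemma}

\begin{proof}
Each $Q_j$ and each $S_j$ is a near-projector because $U$ is nearly unitary. Since $U$ has range $1$, we have $X_jUX_{j+1}=X_jU$ and $X_{j+1}UX_j=UX_j$. For even $j$ the first identity gives $Q_jQ_{j+1}=X_jUU^*\approx Q_j$. For odd $j$ the second gives $Q_{j+1}Q_j=Q_j$. So $Q_j\preceq Q_{j+1}$ in both cases. The two facts above show that $R_j$ is a near-projector and that $R_{j-1}R_j\approx0$.

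Let $j'$ be the odd member of $\{j,j+1\}$. Then $R_j\preceq S_{j'}=X_{j'+1}-X_{j'-1}\preceq X_{j+2}-X_{j-1}$. The bound for $S_j$ follows by adding those for $R_{j-1}$ and $R_j$.
\end{proof}

A \emph{cut} of a near-projector $P$ at $b$ is a near-projector $\Pi\preceq P$ such that
\[
\Pi Y_{b-2}\approx PY_{b-2},\qquad \Pi Y_{b+2}\approx\Pi .
\]

\begin{lemma}\label{lem:nested}
If $\Pi$ and $\Pi'$ are cuts of $P$ at $b$ and $b'\ge b+4$, then $\Pi'-\Pi$ is a near-projector, with $\Pi'-\Pi\preceq P$ and $\Pi'-\Pi\preceq Y_{b'+2}-Y_{b-2}$.
\end{lemma}

\begin{proof}
Since $b+2\le b'-2$, we have $\Pi'\Pi\approx\Pi'Y_{b+2}\Pi\approx PY_{b+2}\Pi\approx P\Pi\approx\Pi$. So $\Pi'-\Pi$ is a near-projector. The definition of a cut gives $P(\Pi'-\Pi)\approx\Pi'-\Pi$, $(\Pi'-\Pi)Y_{b-2}\approx0$ and $(\Pi'-\Pi)Y_{b'+2}\approx\Pi'-\Pi$.
\end{proof}

Call $\theta$ \emph{good} if, for all $j$ and all odd $k$, the eigenvalues of the matrices $T$ and $DTD$ in \eqref{eq:Pi} lie in $\Omega$. These matrices are positive semidefinite, have norm at most $4/3$, and do not depend on $\theta$. Only $O(n^2)$ of them are distinct, because the layerings take values in $\{0,\dots,n\}$. Hence
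\begin{equation}\label{eq:good}
\Pr[\theta\text{ is not good}]=O(n^3/q)\le\zeta/2 .
\end{equation}

The next lemma is the key step. A sharp spectral projector of $T$ is a cut of $R_j$, and its difference from $T$ can be computed inside one box.

\begin{lemma}\label{lem:cut}
If $\theta$ is good, then $\Pi_{jk}$ is a cut of $R_j$ at $4k$ for all $j$ and all odd $k$.
\end{lemma}

\begin{proof}
Write $R=R_j$, $b=4k$, $Y=Y_b$ and $E=T-T^2$. Since $R$ has range $2$, the non-zero rows and columns of $Z=RY-YR$ have $y$-coordinate in $[b-2,b+2)$. From $R^2\approx R$ we get
\[
E\approx RY(I-R)YR\approx Z(I-R)Z^* .
\]
Together with Lemma \ref{lem:slab}, this shows
\begin{equation}\label{eq:Esupp}
E\approx ED',\qquad\text{where }D'=(X_{j+2}-X_{j-1})(Y_{b+2}-Y_{b-2}).
\end{equation}
In particular $E\approx ED$. The matrix $T$ has range $4$ and satisfies $T\approx T(X_{j+2}-X_{j-1})$, so $D'T\approx D'TD$. Consequently
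\begin{equation}\label{eq:intertwine}
TE=ET\approx E\,(DTD).
\end{equation}

Let $A,B$ be Hermitian with eigenvalues $\alpha_i,\beta_{i'}\in\Omega$. In their eigenbases, the entries of $g(A)E-Eg(B)$ are $(g(\alpha_i)-g(\beta_{i'}))E_{ii'}$. It follows that
\[
\|g(A)E-Eg(B)\|_F\le9q\,\|AE-EB\|_F .
\]
Applied to \eqref{eq:intertwine}, this gives $g(T)E\approx Eg(DTD)$. Now $D$ commutes with $DTD$, $E\approx ED$, and $\tilde g(DTD)\approx g(DTD)$. Therefore, by \eqref{eq:step},
\[
\Pi_{jk}\approx T+g(T)E=\mathbf 1[T>\theta].
\]
Thus $\Pi_{jk}$ is a near-projector. The right-hand side equals $T\big(I+(I-T)g(T)\big)$, and $RT\approx T$, so $\Pi_{jk}\preceq R$.

Finally, \eqref{eq:Esupp} gives $EY_{b-2}\approx0$ and $EY_{b+2}\approx E$. Since $R$ has range $2$, we have $TY_{b-2}=R^2Y_{b-2}\approx RY_{b-2}$ and $TY_{b+2}=T$. These are the two remaining conditions for a cut.
\end{proof}

\begin{lemma}\label{lem:pieces}
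If $\theta$ is good, then every $K_{jk}$ and every $M_{jk}$ is a near-projector $P$ with $P\approx D_{jk}PD_{jk}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:cut}, $M_{jk}$ is the difference of cuts of $R_j$ at $4k+4$ and $4k-4$. Lemmas \ref{lem:slab} and \ref{lem:nested} give the claim for $M_{jk}$.

Next we check that $G_{jk}$ is a cut of $S_j$ at $4k$. For even $k$ this holds because $V_j$ is nearly unitary and has range at most $1$. For odd $k$, $G_{jk}$ is the sum of cuts of $R_{j-1}$ and $R_j$. Their product is $\approx0$ because $R_{j-1}R_j\approx0$, so their sum is a cut of $S_j$. The same two lemmas now give the claim for $K_{jk}$.
\end{proof}

\subsection{Selecting Bases}

A \emph{frame} of a near-projector $P$ is a matrix $F$ with $\rank P$ columns such that $PF\approx F$, $\|F\|=O(1)$, and $\sigma_{\min}(F)\ge q^{-O(1)}$. As before, the constants are absolute and independent of $c_1$.

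\begin{lemma}\label{lem:select}
If $P$ is a near-projector supported in a box of $m$ indices, then {\sc Select}$(P)$ is a frame of $P$ with probability at least $1-2m/q$.
\end{lemma}

\begin{proof}
Write $w(S)=\det L_{SS}$, and let $F$ be the selected columns. For each fixed $i$, both
\[
\mathbf 1[i\in S]\,\frac{w(S\setminus\{i\})}{w(S)}\qquad\text{and}\qquad
\mathbf 1[i\notin S]\,\frac{w(S\cup\{i\})}{w(S)}
\]
have expectation at most $1$, since $S$ has probability proportional to $w(S)$. By Markov's inequality, with probability at least $1-2m/q$ both sums over $i$ are at most $q$.

The first sum is $\tr (L_{SS})^{-1}$, so $\sigma_{\min}(F)\ge1/(2q)$. The second is $4q$ times the sum of the squared distances of the columns of $P$ from the span of $F$. So $P$ is within $1/2$ of a matrix of rank $|S|$. As $P\approx P^\circ$, the first conclusion forces $|S|\le\rank P^\circ$ and the second forces $|S|\ge\rank P^\circ$. Finally, $P^2\approx P$ gives $PF\approx F$.
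\end{proof}

\begin{lemma}\label{lem:frames}
\begin{enumerate}
\item[(a)] If $F_1,F_2$ are frames of $P,P'$ and $P+P'$ is a near-projector, then $[F_1,F_2]$ is a frame of $P+P'$.
\item[(b)] If $F,F'$ are frames of the same near-projector, then $A=(F^*F)^{-1}F^*F'$ is square and non-singular, $F'\approx FA$, and $\|A\|,\|A^{-1}\|\le q^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $PP'\approx0$. Hence $(P+P')F_i\approx F_i$ and $F_1^*F_2\approx0$, and the latter gives the bounds on the singular values. Ranks add because traces do.

(b) Let $P^\circ$ be the nearby projector. Since $P^\circ F\approx F$, the columns of $P^\circ F$ form a basis of the range of $P^\circ$ with smallest singular value $q^{-O(1)}$. The same holds for $F'$. Thus $P^\circ F'=P^\circ FA^\circ$ for a square matrix $A^\circ$ with $\|A^\circ\|,\|(A^\circ)^{-1}\|\le q^{O(1)}$. Then $F'\approx FA^\circ$, and multiplying by $(F^*F)^{-1}F^*$ gives $A\approx A^\circ$.
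\end{proof}

\subsection{Computation inside a Window}

The matrices above may be dense throughout a window. They are nevertheless given by short expressions, which suffices for fast elimination.

\begin{lemma}\label{lem:cost}
Restrict $C$ to a window whose tree decomposition has cost $W$, and consider expressions of length at most $t$. Each of the following takes $O(t^\omega W)$ operations:
\begin{enumerate}
\item[(a)] computing the determinant of a square matrix made of $O(1)$ blocks, each a submatrix of an expression;
\item[(b)] sampling $S$ with probability proportional to $\det L_{SS}$, for a positive semidefinite expression $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Linearization.} Give each index $i$ a home node whose bag contains it. A \emph{realization} of a matrix $A$ is a linear system $Nz+N'u=0$ with $N$ square and non-singular, together with distinct variables $o_i$ among the $z$, such that the solution has $o=Au$. We also arrange the variables in bags $B'_v$ on the given tree. Each variable must occupy a subtree, each equation is assigned to a node whose bag contains its variables, and $u_i,o_i$ must belong to the home node of $i$.

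To realize $C$, put $u_i$ in every bag containing $i$, and assign each non-zero $C_{ii'}$ to a node containing both indices. Accumulate $\sum_{i'}C_{ii'}u_{i'}$ along the subtree of $i$ towards its home, with one partial-sum variable per node. Since the tree has degree at most three, $|B'_v|=O(|B_v|)$. The matrix $C^*$ and diagonal matrices are treated in the same way.

For a sum, share the inputs and add the outputs at the home nodes. For a product, identify the inputs of one system with the outputs of the other. For an inverse, exchange inputs and outputs. The new system is uniquely solvable because the inverted matrix is non-singular. Submatrices and block matrices are obtained by deleting inputs, ignoring outputs and adding outputs. Altogether we obtain realizations with $b_v:=|B'_v|=O(t(1+|B_v|))$.

{\em Elimination.} Consider a non-singular square system arranged in such bags. For adjacent nodes $v,v'$, take the equations on the side of $v$. Use row operations to eliminate the variables that occur on that side but are not in $B'_{v'}$, and set the pivot rows aside. Call the remaining equations the \emph{message} from $v$ to $v'$.

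The eliminated variables occur in no other equations, so non-singularity guarantees that pivots exist. The elimination changes the determinant by a factor that does not depend on the coefficients of the other equations. The rows of a message are independent and supported in $B'_v\cap B'_{v'}$, so there are at most $\min(b_v,b_{v'})$ of them. Likewise, at most $b_v$ equations are assigned to $v$. A message out of $v$ is therefore obtained from the other messages into $v$ by an LU factorization with row pivoting of an $O(b_v)\times b_v$ matrix. This takes $O(b_v^\omega)$ operations \cite{bh}.

(a) Pass messages to a root and eliminate there. The determinant of the system is the product of the pivots times the sign of the bijection between pivot rows and pivot columns. If a pivot is missing or a row count is exceeded, the determinant is zero. If $O$ is the matrix selecting the outputs from $z$, then $A=-ON^{-1}N'$, and so
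\[
\det\begin{pmatrix}N&N'\\O&0\end{pmatrix}=\det N\cdot\det A .
\]
Two eliminations therefore give $\det A$.

(b) We decide the indices in stages. To a realization of $L$ add one equation for each $i$, at its home node. It is $o_i=0$ if $i$ has been included in $S$, $u_i=0$ if $i$ has been excluded, and $o_i+u_i=0$ if $i$ is undecided. By multilinearity, the determinant of this system is $\det N$ times the sum of $\det L_{SS}$ over all $S$ consistent with the decisions. It is non-zero in every state reached with positive probability.

Compute all messages towards the root, and then traverse the tree in depth-first order. On each move, recompute the message in the direction of the move. All messages into the current node are then up to date, and each edge is used $O(1)$ times.

On the first visit to $v$, the incoming messages and the equations at $v$ form a non-singular $b_v\times b_v$ matrix $H$. For indices $i,i'$ with home $v$, let $\Theta_{ii'}$ be the entry of $H^{-1}$ belonging to the variable $u_i$ and the added equation of $i'$. For a set $S'$ of such indices, replacing their equations by $u_i=0$ multiplies $\det H$ by $\det\Theta_{S'S'}$. This minor is thus the conditional probability that all of $S'$ is excluded. In other words, the excluded indices form a determinantal process with kernel $\Theta$.

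To sample this process, split its ground set in half and sample the first half recursively. Let $I_0$ be the diagonal indicator of the points in that half which the process did not choose. The outcome has probability $\pm\det(\Theta_{11}-I_0)$. Conditionally on it, the second half is determinantal with kernel $\Theta_{22}-\Theta_{21}(\Theta_{11}-I_0)^{-1}\Theta_{12}$ (cf.\ \cite{poulson}). The recursion costs $O(b_v^\omega)$. Summing over the nodes gives $O(t^\omega W)$.
\end{proof}

\subsection{Completing the Proof}

\noindent{\bf Accuracy.}
Suppose that $\theta$ is good. Each index lies in twelve boxes, and {\sc Select} is called at most twice per box. By Lemmas \ref{lem:pieces} and \ref{lem:select}, all $\hat K_{jk}$ and $\hat M_{jk}$ are frames of $K_{jk}$ and $M_{jk}$, except with probability $48n/q\le\zeta/2$. By \eqref{eq:good}, both events hold with probability at least $1-\zeta$. We assume them from now on.

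The columns of $V_j$ indexed by $J_{jk}$ form a frame of $V_jJ_{jk}V_j^*$. The matrix in \eqref{eq:regroup} equals $G_{j,k+1}-G_{j,k-1}$, so it is a near-projector by Lemma \ref{lem:nested}. By Lemma \ref{lem:frames}(a), both $F_{jk}$ and $F'_{jk}$ are frames of it. Lemma \ref{lem:frames}(b) then provides square matrices $A_{jk}$ with
\[
F'_{jk}\approx F_{jk}A_{jk},\qquad \det A_{jk}=a_{jk},\qquad \|A_{jk}\|,\|A_{jk}^{-1}\|\le q^{O(1)} .
\]

For each parity class $c$, let $\bA_c$ be the block-diagonal matrix of its $A_{jk}$. There are $O(n)$ blocks, so $\bF'_c\approx\bF_c\bA_c$ and $\bF_c\approx\bF'_c\bA_c^{-1}$. Substituting these relations into \eqref{eq:perms}, from left to right, yields the checkerboard factorization
\[
U\ \approx\ P_1\,\bA_{\rm oo}^{-1}\,P_2\,\bA_{\rm oe}\,P_3\,\bA_{\rm ee}^{-1}\,P_4\,\bA_{\rm eo}\,P_5 .
\]
The determinant of the right-hand side is exactly $\Delta$. For $c_1$ large enough, the error in this factorization is at most $\varepsilon/(4n)$. Since $\|U^{-1}\|\le2$, we conclude that
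\[
\Big|\frac{\Delta}{\det U}-1\Big|\le\Big(1+\frac{\varepsilon}{2n}\Big)^n-1\le\varepsilon .
\]

\noindent{\bf Running time.}
Fix $(j,k)$. Each matrix used to compute $\hat K_{jk}$, $\hat M_{jk}$ or $a_{jk}$ is restricted on both sides to nearby boxes. Between these restrictions it is a sum of $O(1)$ products of $O(1)$ factors. Each factor is $U$, $U^*$, a diagonal matrix, or a matrix $D\tilde g(DTD)D$ for a nearby box $D$, and $DTD$ has the same form without factors of the last kind. Since $U$ has range $1$, all these matrices are unchanged if $C$ is restricted to the indices within $O(\ell)$ original layers of $D_{jk}$.

For $c_2$ large enough, these indices lie in one $c_2\ell$-window. Each window serves $O(1)$ pairs $(j,k)$. The formula for $\tilde g$ uses $O(\log q\log(1/\delta))$ copies of $DTD$, so all our expressions and their adjoints have length $t=O(\ell\log^2(1/\delta))$.

Lemma \ref{lem:cost}(b) implements {\sc Select}. The matrices $F_{jk}^*F_{jk}$ and $F_{jk}^*F'_{jk}$ consist of at most four blocks, each a submatrix of an expression, so Lemma \ref{lem:cost}(a) gives their determinants. The total cost is $O(t^\omega\cW(c_2\ell))$. Listing the non-empty boxes and finding the five permutations and their signs takes $O(n\log n)$ further operations, which is dominated by this bound. This proves Theorem \ref{thm:unitary}. \hfill\rule{2mm}{2mm}

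\section{Conclusion}

The phase of a determinant cannot be read from traces of low-degree polynomials. For a well-conditioned matrix it can still be assembled from determinants in thin windows and the signs of five permutations. This gives nearly linear-time algorithms on planar graphs and three-dimensional meshes. The construction does not extend directly to a third layering, because the cuts $\Pi_{jk}$ need not have short range along the window. We leave open whether nearly linear time is possible in every fixed dimension, and whether subquadratic time is possible for every sparse well-conditioned matrix.

\appendix

\section{Proof of Corollary \ref{cor:planar}}

We use the following fact from \cite{eppstein}. A planar graph with $m$ vertices and a rooted spanning tree of depth $h$ has a tree decomposition with $O(m)$ bags of size $O(h)$, which can be found in $O(hm)$ time. Its nodes are the faces of a triangulation, so its tree has degree at most three.

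Treat each connected component separately. Let $x$ be the breadth-first distance from a root, and let $y=0$. An $s$-window consists of at most $2s$ consecutive layers. Delete the later layers and contract the earlier ones, if any, to a single vertex. The result is a planar graph with a spanning tree of depth at most $2s$. A window with $m$ indices therefore has a decomposition of cost $O(ms^\omega)$. Hence $\cW(s)=O(ns^\omega)$, and Theorem \ref{thm:general} with $s=\Ot(\kappa)$ gives the bound.

\section{Proof of Corollary \ref{cor:mesh}}

Divide the coordinates by the constant interaction distance and round down. For a periodic lattice, first fold each coordinate $a$ to $\min(a,N-a)$. Each point then carries $O(1)$ indices, and each coordinate changes by at most one along an edge. Treat the connected components separately, and translate each so that its coordinates lie in $\{0,\dots,n\}$. Let $x,y$ be the first two coordinates.

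For $d=3$, each value of the third coordinate is taken by $O(s^2)$ indices of an $s$-window. Taking the union of two consecutive levels as a bag, and dropping empty bags, gives a path decomposition. Its cost is $O(ms^{2\omega})$ for a window with $m$ indices. Thus $\cW(s)=O(ns^{2\omega})$.

For $d\ge4$, an $s$-window is a $(d-2)$-dimensional grid of side $O(N)$ with $O(s^2)$ indices per point. Bisect it recursively by coordinate hyperplanes, cycling through the directions. Let the bag of a sub-box consist of its separating hyperplane and the points bordering it. After $i$ full cycles there are $O(2^{i(d-2)})$ sub-boxes, with bags of size $O(s^2(N/2^i)^{d-3})$. Since $(d-3)\omega>d-2$, the total cost is dominated by the first cycle and is $O(s^{2\omega}N^{(d-3)\omega})$. There are $O(N^2)$ windows and $n=\Theta(N^d)$, so $\cW(s)=O(s^{2\omega}n^{(2+(d-3)\omega)/d})$.

In both cases the claim follows from Theorem \ref{thm:general}.

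\end{document}
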